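# Simulated annealing on the torus with one random sequence for all problem functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic search $X_{t+1}=T_t(X_t,Y_t)$ is usually proved to converge for each problem function separately. We ask when almost every realization of $Y_t$ works for all functions of a class at once. We consider simulated annealing on the $n$-dimensional torus, with steps uniform on $(-L,L)^n$ and temperature $c/\log(t+2)$. If $c>(1+n/s)d$, almost every realization gives convergence in time average, from every starting point, for every function of Hölder smoothness $s$ and depth at most $d$. For $n\ge2$ the factor $1+n/s$ is the best one valid for all $L$: if $c<(1+n/s)d$ and $L$ is small, almost every realization fails on some such function. For a single Hölder function, and for all $C^\infty$ functions together, Hajek's condition $c>d$ suffices.

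*Keywords:* Stochastic optimization; Global optimization; Simulated annealing; Common random numbers; Metric entropy

## 1. Introduction

A stochastic optimization method is often run on many problems with the same random numbers. Let $A$ be a compact metric space. By a problem function we mean a continuous $f:A\to\mathbb R$ with $\min f=0$, and we put

$$A^\star=\{x\in A: f(x)=0\}.$$

Tarłowski [10] writes evolutionary algorithms, Simulated Annealing (SA) and other methods of searching for $A^\star$ in the common form

$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,2,\dots, \tag{1.1}$$

with independent $Y_t$. He studies convergence through the Foias operators, which act on the distributions of $X_t$.

The maps $T_t$ depend on $f$, but the sequence $Y_t$ need not. A single realization of it, which we call a *seed*, then defines a trajectory for every problem function and every starting point. An almost sure convergence theorem discards a null set of seeds for each problem, and there are uncountably many problems. This raises the question of the present paper: *does almost every seed solve all the problems of a given class?* Equivalently, does the guarantee survive if the function is chosen by someone who knows the seed? The Foias operators do not determine the answer (Remark 2).

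We study the question for SA with local steps. On a finite space, Hajek [6] showed that the critical constant for the temperature $c/\log t$ is the depth $d$ of the deepest nonglobal minimum. Convergence on continuous spaces is treated in [1,5]. In these works the function is fixed before the random numbers are drawn.

The closest results on prescribed inputs come from quasi-Monte Carlo theory. Chen, Dick and Owen [2] prove that completely uniformly distributed inputs give consistent homogeneous samplers, under a coupling or contraction hypothesis. Gerber and Bornn [3] derandomize SA, completely so in dimension one. Their proposal density is bounded below on the whole space, so no barrier has to be climbed. Murray and Elliott [9] modify samplers so that arbitrary input streams preserve the target distribution. These results do not address the critical cooling constant.

We show that fixing the seed changes this constant. For functions of Hölder smoothness $s$ and depth at most $d$ on the $n$-dimensional torus, every

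$$c>\Big(1+\frac ns\Big)d$$

is sufficient. For $n\ge2$ no smaller factor works for all step lengths. For Lipschitz functions, for example, $d$ is replaced by $(n+1)d$.

The following informal count explains the factor. Between times $N$ and $2N$ the search has about $N^{1-d/c}$ chances to leave a trap of depth $d$. A Hölder ball has room for about $\delta^{-n/s}$ disjoint perturbations of height $\delta$, and about $\delta N$ acceptance decisions can be reversed by a perturbation of that height. These two numbers balance at $N^{n/(n+s)}$, and the threshold is given by $1-d/c=n/(n+s)$.

The proof of sufficiency combines the path method of Holley and Stroock [7], an operator bound for occupation times in the manner of Gillman [4], and a covering argument from empirical process theory [11]. It must also allow for the fact that trajectories of nearby functions separate. The proof of sharpness uses the small bumps familiar from entropy lower bounds [8]. Here they steer a trajectory forever without altering any of its earlier decisions.

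Section 2 states the two main theorems. Sections 3 and 4 prepare the tools, and Section 5 contains the proofs. Section 6 applies the theorems to Hölder classes and discusses their limits.

## 2. Theorem 1 and Theorem 2

From now on $A=\mathbb R^n/\mathbb Z^n$, with coordinates $x^{(i)}$, maximum distance $|x-y|$ and Lebesgue measure $\operatorname{vol}$. Fix $0<L<1/2$. Let $Y_t=(Z_t,U_t)$, where $Z_t$ is uniform on $(-L,L)^n$, $U_t$ is exponential with mean one, and all these variables are independent. Let the inverse temperatures $\beta_t>0$ be nondecreasing and tend to infinity. SA is the recursion (1.1) with

$$T_t(x,(z,u))=\begin{cases}x+z,& f(x+z)-f(x)\le u/\beta_t,\\ x,&\text{otherwise.}\end{cases} \tag{2.1}$$

We write $X_t^{f,x}$ for the trajectory starting at $x$, and call $X_t^{f,x}+Z_t$ a *trial point*.

A *route* is a finite sequence $x_0,\dots,x_j$ with $|x_{i+1}-x_i|<L$ for all $i$. The *depth* of a problem function is

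$$D(f)=\sup_{x\in A}\ \inf\Big\{\max_i f(x_i)-f(x):\ x_0,\dots,x_j\text{ is a route from }x\text{ to }A^\star\Big\}.$$

Under logarithmic cooling, uphill moves of a fixed size may be accepted infinitely often, so we use time averages. A seed *solves* $f$ if

$$\lim_{N\to\infty}\ \sup_{x\in A}\ \frac1N\sum_{t<N}f(X_t^{f,x})=0. \tag{2.2}$$

In that case all weak limit points of the empirical measures of a trajectory are carried by $A^\star$, and the best value found tends to zero.

**Theorem 1.** *Let $d,\rho\ge0$ and $R,\alpha>0$. Let $\mathcal K$ be a family of problem functions of depth at most $d$ such that:*

**(A)** *$|f(x)-f(y)|\le R|x-y|^\alpha$ for all $f\in\mathcal K$ and $x,y\in A$;*

**(B)** *for each $\delta\in(0,1)$, $\mathcal K$ contains a $\delta$-net, in the supremum norm, with at most $\exp(R\delta^{-\rho})$ elements.*

*Assume that $\beta_t\le c^{-1}\log(t+2)$ with $c>(1+\rho)d$. Then almost every seed solves all $f\in\mathcal K$, and the convergence in (2.2) is uniform over $\mathcal K$.*

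Write $s>0$ as $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$. Let $H^s$ be the space of $C^j$ functions on $A$ whose derivatives of order $j$ are $\alpha$-Hölder. Bounded subsets of $H^s$ satisfy (B) with $\rho=n/s$ (see Section 6). The next theorem shows that the resulting constant is sharp as $L\to0$.

**Theorem 2.** *Let $n\ge2$, $s,d>0$ and $L\le1/400$. Assume that $\beta_t=c^{-1}\log(t+2)$, where*

$$0<c\le\frac{n+s}{s+400nL}\,d. \tag{2.3}$$

*Fix $x\in A$. Then for almost every seed there is a problem function $f\in H^s$ with $D(f)=d$ such that*

$$f(X_t^{f,x})\ge1\quad\text{and}\quad f(X_t^{f,x}+Z_t)\ge1\qquad\text{for all }t.$$

Thus the search fails even if the best trial point is kept in memory.

## 3. The Metropolis operator

Let $\mathcal K$ be as in Theorem 1. For $g\in\mathcal K$ and $\beta>0$, let $P=P_{g,\beta}$ be the transition operator of one step of (2.1). It is a self-adjoint contraction of $L^2(e^{-\beta g}dx)$, whose norm and inner product we denote by $\|\cdot\|_\beta$ and $\langle\cdot,\cdot\rangle$. By reversibility,

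$$\langle u,(I\pm P)u\rangle\ge\frac1{2(2L)^n}\iint_{|x-y|<L}(u(x)\pm u(y))^2e^{-\beta\max(g(x),g(y))}\,dx\,dy. \tag{3.1}$$

**Lemma 1.** *For each $\varepsilon>0$ there is $C$ such that, for all $g\in\mathcal K$, $\beta>0$ and $u\in L^2$,*

$$\|1_{\{g>\varepsilon\}}u\|_\beta^2\le Ce^{\beta(d+\varepsilon)}\langle u,(I-P)u\rangle+Ce^{-\beta\varepsilon/2}\|u\|_\beta^2, \tag{3.2}$$

$$\|u\|_\beta^2\le Ce^{\beta\varepsilon}\langle u,(I+P)u\rangle. \tag{3.3}$$

**Proof.** By (A) we can divide $A$ into equal closed cubes, called cells, of diameter less than $L$, on each of which every $g\in\mathcal K$ oscillates by at most $\varepsilon/4$. For a cell $B$ we have

$$\iint_{B\times B}(u(x)+u(y))^2\,dx\,dy\ge2\operatorname{vol}(B)\int_Bu^2.$$

Together with (3.1), this gives (3.3).

Call two cubes $S,S'$ *close* if $|x-y|<L$ on $S\times S'$. Averaging the inequality $u(x)^2\le2u(y)^2+2(u(x)-u(y))^2$ gives

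$$\frac{\int_Su^2}{\operatorname{vol}S}\le\frac{2\int_{S'}u^2}{\operatorname{vol}S'}+\frac{2\iint_{S\times S'}(u(x)-u(y))^2}{\operatorname{vol}S\,\operatorname{vol}S'}. \tag{3.4}$$

Call two cells $B,B'$ *neighbours* if they contain points at distance less than $L$. For each of the finitely many such pairs, fix close cubes $S\subset B$ and $S'\subset B'$. Consecutive members of the sequence $B,S,S',B'$ are then close.

Let $B$ be a cell meeting $\{g>\varepsilon\}$, and put $g_B=\min_Bg\ge3\varepsilon/4$. Some route from a minimizer of $g$ on $B$ to $A^\star$ stays below $g_B+d+\varepsilon/4$. It gives a sequence of distinct neighbouring cells leading from $B$ to a cell $B^\star$ that meets $A^\star$. We have $g\le g_B+d+\varepsilon$ on the union $W$ of these cells, and $g\le g_B-\varepsilon/2$ on $B^\star$. Iterating (3.4) yields

$$\int_Bu^2\le C'\int_{B^\star}u^2+C'\iint_{W\times W,\ |x-y|<L}(u(x)-u(y))^2\,dx\,dy,$$

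where $C'$ depends only on the cells and the fixed cubes. Multiply by $e^{-\beta g_B}$, use (3.1), and sum over $B$. This proves (3.2). ∎

**Lemma 2.** *Let $\varepsilon$ and $C$ be as in Lemma 1, and let $w=(1+\lambda1_{\{g>\varepsilon\}})^{1/2}$, where $0<\lambda\le C^{-2}e^{-\beta(d+2\varepsilon)}$. Then*

$$\|wPu\|_\beta^2\le(1+C\lambda e^{-\beta\varepsilon/2})\|u\|_\beta^2.$$

**Proof.** Put $\eta=C\lambda e^{\beta(d+\varepsilon)}\le C^{-1}e^{-\beta\varepsilon}$. Applying (3.2) to $Pu$, we get

$$\|wPu\|_\beta^2\le\langle u,(P^2+\eta P^2(I-P))u\rangle+C\lambda e^{-\beta\varepsilon/2}\|u\|_\beta^2.$$

By (3.3), every $v$ in the spectrum of $P$ satisfies $1+v\ge\eta$. Hence $v^2+\eta v^2(1-v)\le v^2+(1+v)(1-v)=1$, and the spectral theorem completes the proof. ∎

## 4. Landscapes with identical hills

In this section the assumptions of Theorem 2 are in force. We also apply the rule (2.1) to functions whose minimum is not zero. Implied constants may depend on $n,s,d,c,L$ and on the fixed choices below, but not on the block, the landscape or the state.

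### 4.1. The landscapes

Put $M=\lceil1/(100L)\rceil$ and $m=\lfloor1/(20L)\rfloor$. Since $L\le1/400$, we have $m\ge4M$. For $\varepsilon>0$ let

$$p=1+\varepsilon+(1+2\varepsilon)s/n,\qquad a=pd/c-(p-1).$$

At $\varepsilon=0$, condition (2.3) gives $a\ge400L$, and so $aM\ge4$. Fix $\varepsilon>0$ so small that $aM>3$.

Let $t_b=\lceil b^p\rceil$. The $b$-th *block* is the set $I_b$ of integers in $[t_b,t_{b+1})$. Put $r_b=b^{-(1+2\varepsilon)/n}$ and $\delta_b=r_b^s$. Then

$$\#I_b\cdot\delta_b\sim pb^\varepsilon,\qquad (t_{b+2}-t_b)\,e^{-d\beta_{t_b}}=O(b^{-a}). \tag{4.1}$$

Let $\psi$ be a smooth even function on the circle, nonincreasing in $|y|$, equal to $1$ for $|y|\le2L$, and positive for $|y|<3L$ and zero elsewhere. Define

$$\Gamma=\{(i/m,0,\dots,0):0\le i<m\},\qquad h_0(x)=1+d\sum_{\gamma\in\Gamma}\prod_{i=1}^n\psi(x^{(i)}-\gamma^{(i)}).$$

This function has $m$ identical hills $\{|x-\gamma|<3L\}$, whose centres are at least $20L$ apart. It equals $1+d$ on their *tops* $V_\gamma=\{|x-\gamma|\le2L\}$. The global minimum will eventually be placed inside $V_0$. We shall also use the boxes

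$$G=(-3.2L,-3.1L)\times(2.7L,2.8L)\times(-0.1L,0.1L)^{n-2},\qquad G'=G+(0,L/2,0,\dots,0).$$

Fix $b_0$ so large that for all $b\ge b_0$

$$r_b<\frac L{10},\qquad \beta_{t_b}\ge1,\qquad \delta_b+\frac1{\beta_{t_b}}<d\,\psi(2.9L)^2,\qquad m\sum_{b'\ge b_0}(4r_{b'})^n\le\frac{\operatorname{vol}G}4. \tag{4.2}$$

Let $\phi:\mathbb R^n\to[0,1]$ be smooth and supported in $(-1,1)^n$, with $\phi(0)=1$. For $b\ge b_0$, the *$b$-bump* at $q\in G$ is the function

$$x\mapsto\delta_b\sum_{\gamma\in\Gamma}\phi\big((x-q-\gamma)/r_b\big).$$

Its *carrier* is the union of the cubes $\{|x-q-\gamma|\le r_b\}$. Carriers miss the hills and lie in the slab $2.6L<x^{(2)}<2.9L$.

A *landscape* is the sum of $h_0$ and finitely many bumps with disjoint carriers. Every landscape $h$ is $\Gamma$-invariant and satisfies $1\le h\le1+d$. It equals $1$ wherever $\operatorname{dist}(x^{(1)},m^{-1}\mathbb Z)\ge4L$. It also equals $1$ on the *lane* $\{|x^{(2)}|>3L\}$, which contains $G'$.

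**Lemma 3.** *Run (2.1) on a landscape, from any point and any time in $[t_b,t_{b+2}]$. The probability of visiting more than $M$ different tops by time $t_{b+2}$ is $O(b^{-3})$.*

**Proof.** Between visits to two different tops the process must visit the set $S=\{\operatorname{dist}(x^{(1)},m^{-1}\mathbb Z)\ge5L\}$. Suppose it is at a point of $S$ at time $\tau\ge t_b$. The next trial point has height $1$ and is accepted, so $X_{\tau+1}$ has density at most $(2L)^{-n}e^{-\beta_\tau(h-1)}$.

Step $t$ preserves the measure $e^{-\beta_t(h-1)}dx$, and $0\le h-1\le d$. By induction, for $t\ge\tau$ the density of $X_{t+1}$ is at most

$$(2L)^{-n}e^{d(\beta_t-\beta_\tau)}e^{-\beta_t(h-1)}.$$

On the tops this equals $(2L)^{-n}e^{-d\beta_\tau}$. By (4.1), a top is reached by time $t_{b+2}$ with probability $O(b^{-a})$. By the strong Markov property, $M$ passages from $S$ to a top have probability $O(b^{-aM})$. ∎

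**Lemma 4.** *There are an integer $l$ and a number $\vartheta>0$ such that, on any landscape, from any point and at any time, the process is in $G'$ exactly $l$ steps later with probability at least $\vartheta$.*

**Proof.** Suppose the current point $x$ is outside the lane, and let $\gamma\in\Gamma$ be nearest to $x$ in the first coordinate. Consider the steps $z$ such that $x^{(2)}+z^{(2)}\notin[2.6L,2.9L]$ and, for each $i$, $z^{(i)}$ has modulus in $(L/2,L)$ and the sign of $x^{(i)}-\gamma^{(i)}\in[-\frac12,\frac12)$. Zero is counted as positive. These steps have total probability at least $4^{1-n}/10$. They are accepted, because

$$h(x+z)=h_0(x+z)\le h_0(x)\le h(x).$$

Each of them increases $|x^{(2)}|$ by more than $L/2$, so at most six lead to a point $y$ of the lane.

Put $l=6+\lceil2/L\rceil$, and let $j\ge2/L$ be the number of remaining steps. Lift the lane to the convex set $3L<x^{(2)}<1-3L$ in $\mathbb R^n$, with $y$ within distance $1$ of every point of $G'$. The boxes $(1-i/j)y+(i/j)G'$, $1\le i\le j$, lie in the lane and have volume at least $l^{-n}\operatorname{vol}G'$. Points of consecutive boxes are at most $1/j+0.2L<L$ apart, and the same holds for $y$ and the first box. All moves within the lane are accepted. Hence the process passes through these boxes in order with probability bounded below. ∎

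### 4.2. Forks

Choose $k$ such that the sum modulo $1$ of $k$ independent variables uniform on $(L/2,L)$ has density at most $2$. This is possible because the nonconstant Fourier coefficients of one such variable are square summable and have modulus less than $1$. A *run* consists of $k$ consecutive inputs satisfying

$$L/2<Z_t^{(1)}<L,\qquad |Z_t^{(i)}|<L/(10k)\quad(i\ge2),\qquad U_t\le1.$$

A *state* is a triple $(x,h,F)$, consisting of a point, a landscape and a finite set $F\subset A$. The set $F$ records points at which the landscape may no longer be changed. A step $t\in I_b$ is *delicate* if

$$|h(x+Z_t)-h(x)-U_t/\beta_t|\le\delta_b.$$

An *ordinary step* moves the point by (2.1) and keeps $h$. If it is delicate, it also adds $x$ and $x+Z_t$ to $F$.

At a time in $I_b$, a point $q\in G$ is *free* if the carrier of the $b$-bump at $q$ misses both $F$ and the carriers of the bumps of $h$. The state is *sparse* if $m(2r_b)^n\#F\le\frac14\operatorname{vol}G$.

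Fix $b\ge b_0$ and a state $\sigma$ at time $t_b$. Assume that its landscape has at most one $b'$-bump for each $b'<b$, and no other bumps. The *trunk* from $\sigma$ is the sequence of states produced by ordinary steps. By the last condition in (4.2), at least half of the volume of $G$ is free whenever the trunk is sparse.

Divide $I_b$ into consecutive slots of $l+1+k$ steps, ignoring the remainder. Let $t$ be the $(l+1)$-st step of a slot, and let $x$ be the position of the trunk at time $t$. There is a *fork* at $t$ if:

- $x\in G'$, and $q=x+Z_t$ is a free point of $G$;
- $U_t/\beta_t<\delta_b$;
- the last $k$ inputs of the slot form a run.

The *branch* at this fork agrees with the trunk until time $t$. At that moment the $b$-bump at $q$ is added to its landscape, and it continues by ordinary steps, beginning with step $t$. The branch is *safe* if it avoids $V_0$ at all times in $[t,t_{b+2}]$.

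The trunk and the branch behave as follows during the rest of the slot.

**(F1)** The trunk moves to $q$, since $h(q)=h(x)=1$. All trial points of the run then have height at least $1+d\,\psi(2.9L)^2$. By (4.2), these steps are rejected and are not delicate. Hence the state of the trunk does not change during the run.

**(F2)** The branch rejects $q$, whose height is now $1+\delta_b$. It then accepts every step of the run and stays in the lane.

**Lemma 5.** *Let $J_b=\lceil3\log_2b\rceil$. The probability that the trunk from $\sigma$ is sparse throughout $I_b$, and yet there is no safe branch among the first $J_b$, is $O(b^{-3}\log b)$.*

**Proof.** Write $J=J_b$.

*Step 1.* Mark a slot if it contains a fork, or if the trunk is not sparse at its $(l+1)$-st step. We have $G\subset x+(-L,L)^n$ for all $x\in G'$, and $\mathbf P(U_t/\beta_t<\delta_b)\ge\delta_b/2$. By Lemma 4, each slot is therefore marked with conditional probability at least a constant times $\delta_b$, given the earlier slots. By (4.1), the number of marks dominates a binomial variable with mean of order $b^\varepsilon$. By Chernoff's inequality, the event that the trunk stays sparse and has fewer than $J$ forks has probability $O(b^{-3})$.

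*Step 2.* The end of the slot containing the $j$-th fork is a stopping time. By (F2) and Lemma 3, the probability that one of the first $J$ branches visits more than $M$ tops between its fork and time $t_{b+2}$ is $O(Jb^{-3})$.

*Step 3.* Call a branch *unlucky* if it is not safe, but visits at most $M$ tops between its fork and time $t_{b+2}$. For $1\le j\le J+1$, let $C_j$ be the event that there are at least $J$ forks and that the branches numbered $j,\dots,J$ are unlucky. We claim that

$$\mathbf P(C_j)\le\tfrac12\mathbf P(C_{j+1}),\qquad 1\le j\le J. \tag{4.3}$$

Condition on the event that the $j$-th fork is at $t$, and on all coordinates of the seed except $\zeta=(Z^{(1)}_{t+1},\dots,Z^{(1)}_{t+k})$. Then $\zeta$ is uniform on $(L/2,L)^k$. By (F1), the states of the trunk do not depend on $\zeta$. The same follows for the later forks and their branches, and hence for $C_{j+1}$.

By (F2), only the first coordinate $\xi$ of the position of the $j$-th branch after the run depends on $\zeta$, and $\xi$ has density at most $2$. The set $F$ has no influence on the positions produced by ordinary steps, so the later positions depend on $\zeta$ only through $\xi$.

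Since the landscape is $\Gamma$-invariant, the $m$ values $\xi+i/m$ give trajectories that are $\Gamma$-translates of one another. If one of them visits at most $M$ tops, then at most $M$ of them visit $V_0$. Thus the values of $\xi$ that make the branch unlucky have measure at most $M/m$. Their conditional probability is at most $2M/m\le1/2$, which proves (4.3).

Consequently $\mathbf P(C_1)\le2^{-J}\le b^{-3}$. The event in the lemma is contained in the union of $C_1$ and the events of Steps 1 and 2. ∎

## 5. Proofs of Theorem 1 and Theorem 2

**Proof of Theorem 1.** By (A), all members of $\mathcal K$ take values in $[0,R]$. Take any $\varepsilon>0$ with $(d+3\varepsilon)/c<1/(1+\rho)$. For large $N$ put

$$\lambda=N^{-(d+3\varepsilon)/c},\qquad \delta=N^{-1/(1+\rho)},\qquad \kappa=4\delta\beta_{2N}.$$

Let $\mathcal G\subset\mathcal K$ be a $\delta$-net as in (B). Since $\delta^{-\rho}=\delta N$, we have

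$$\kappa=o(\lambda),\qquad \log\#\mathcal G=o(\lambda N),\qquad \log N=o(\lambda N). \tag{5.1}$$

We shall count all trajectories that nearly obey the acceptance rule of a member of the net. Let $g\in\mathcal G$ and $y\in A$. A word $(e_N,\dots,e_{2N-1})\in\{0,1\}^N$ defines points $y_N=y$ and $y_{t+1}=y_t+e_tZ_t$. Put $\Delta_t=g(y_t+Z_t)-g(y_t)$. Call the word *admissible* for $(g,y)$ if

$$U_t/\beta_t\ge\Delta_t-4\delta\ \text{ whenever }e_t=1,\qquad U_t/\beta_t<\Delta_t+4\delta\ \text{ whenever }e_t=0.$$

With $w$ as in Lemma 2, define

$$S_g(y)=\sum_{\text{admissible words}}\ \prod_{t=N}^{2N-1}w(y_t),\qquad S=\sum_{g\in\mathcal G}\int_AS_g(y)\,dy.$$

*An upper bound for $\mathbf ES$.* Given $y_t$ and $Z_t$, the condition for $e_t=1$ has probability at most $e^\kappa e^{-\beta_t\Delta_t^+}$. The condition for $e_t=0$ has probability at most $1-e^{-\beta_t\Delta_t^+}+\kappa$. By independence,

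$$\mathbf ES_g\le Q_NQ_{N+1}\cdots Q_{2N-1}1,\qquad\text{where } Q_tu=w\cdot(e^\kappa P_{g,\beta_t}u+\kappa u).$$

For large $N$, Lemma 2 applies at all these times. As $\beta_N\to\infty$ and $\kappa=o(\lambda)$, the operator norm of $Q_t$ with respect to $\|\cdot\|_{\beta_t}$ is at most $1+o(\lambda)$, uniformly in $g$ and $t$. Moreover $\|u\|_\beta\le e^{R(\beta'-\beta)}\|u\|_{\beta'}$ for $0\le\beta\le\beta'$. Therefore

$$\int_A\mathbf ES_g\,dy\le\|\mathbf ES_g\|_0\le e^{R\beta_{2N}}(1+o(\lambda))^N.$$

By (5.1), $\mathbf ES\le e^{o(\lambda N)}$. Since $\lambda N$ is a positive power of $N$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely,

$$S<e^{\varepsilon\lambda N/4}\qquad\text{for all large }N. \tag{5.2}$$

*A bad trajectory makes $S$ large.* Suppose that some $f\in\mathcal K$ and $x\in A$ satisfy $f(X_t^{f,x})>2\varepsilon$ for at least $\varepsilon N$ times $t\in[N,2N)$. Choose $g\in\mathcal G$ within $\delta$ of $f$, and put $r=(\delta/R)^{1/\alpha}$. For $|v|\le r$ we have $\|g(\cdot+v)-f\|_\infty\le2\delta$. The word of acceptances of this trajectory is therefore admissible for $(g,X_N^{f,x}+v)$, and its points are $y_t=X_t^{f,x}+v$. If $2\delta<\varepsilon$, at least $\varepsilon N$ of them lie in $\{g>\varepsilon\}$. Hence

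$$S\ge(2r)^n(1+\lambda)^{\varepsilon N/2}=\exp\big((\varepsilon/2-o(1))\lambda N\big).$$

For large $N$ this contradicts (5.2).

Thus, almost surely, for all large $N$ the average of $f(X_t^{f,x})$ over $[N,2N)$ is at most $(2+R)\varepsilon$, for all $f\in\mathcal K$ and $x\in A$. Summing over dyadic intervals gives

$$\limsup_{N\to\infty}\ \sup_{f\in\mathcal K}\ \sup_{x\in A}\ \frac1N\sum_{t<N}f(X_t^{f,x})\le2(2+R)\varepsilon.$$

It remains to let $\varepsilon\to0$ along a sequence. ∎

**Proof of Theorem 2.** We use the notation of Section 4.

*Step 1. Construction of a path.* Start from $(x,h_0,\emptyset)$ and make ordinary steps until time $t_{b_0}$, treating all of them as delicate. Call the resulting state $\sigma_{b_0}$.

Given the state $\sigma_b$ at time $t_b$, examine its first $J_b$ branches. During $I_b$ follow the first safe one, or the trunk if none of them is safe. Let $\sigma_{b+1}$ be the state reached at time $t_{b+1}$. This defines an infinite path $x_0,x_1,\dots$ and at most one bump in each block.

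The choice of a branch looks one block ahead, so $\sigma_b$ depends on the inputs in $I_b$. To handle this, put $\mathcal L_{b_0}=\{\sigma_{b_0}\}$. Let $\mathcal L_{b+1}$ be the list of the states at time $t_{b+1}$ of the trunk from $\sigma_b$ and of its first $J_b$ branches. By induction, $\sigma_b$ and $\mathcal L_{b+1}$ depend only on the inputs before $t_{b+1}$. Thus $\mathcal L_b$ contains $\sigma_b$, has $O(\log b)$ members, and is independent of $(Y_t)_{t\ge t_b}$.

*Step 2. The path visits $V_0$ finitely often.* Let $\nu_b$ be the total number of delicate steps in $I_b$, counted over the trunks and the first $J_b$ branches from all members of $\mathcal L_b$.

If $U_t$ is independent of the current state and of $Z_t$, then step $t$ is delicate with probability at most $2\delta_b\beta_t$. This applies to these trunks, and to each branch after the end of its run. Before its fork a branch shares the steps of its trunk, and the fork and the run take $k+1$ steps. By (4.1),

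$$\mathbf E\nu_b=O(b^\varepsilon\log^3b).$$

Since $r_b^n=b^{-1-2\varepsilon}$, the series $\sum_br_b^n\nu_b$ converges almost surely. Kronecker's lemma gives $r_b^n\sum_{b'\le b}\nu_{b'}\to0$. During $I_b$ the trunk from $\sigma_b$ has $\#F\le2t_{b_0}+2\sum_{b'\le b}\nu_{b'}$. Almost surely, it is therefore sparse throughout $I_b$ for all large $b$.

Apply Lemma 5 to each member of $\mathcal L_b$, conditionally on this list. The resulting bounds $O(b^{-3}\log^2b)$ are summable. Hence, almost surely, a safe branch is chosen in all but finitely many blocks.

Suppose safe branches are chosen in blocks $b-1$ and $b$. Until its fork in $I_b$ the path continues the first of them, and afterwards it follows the second. So it avoids $V_0$ throughout $I_b$. From now on we fix a seed for which the path visits $V_0$ finitely often.

*Step 3. The path is a trajectory of one function in $H^s$.* Let $h_\infty$ be the sum of $h_0$ and all the chosen bumps. Write $s=j+\alpha$ as in Section 2. The derivatives of order $i\le j$ of a $b$-bump are $O(r_b^{s-i})$, and those of order $j$ have $\alpha$-Hölder seminorms bounded uniformly in $b$. The carriers are disjoint, so the sum converges in $C^j$. Any two points lie in at most two carriers, so $h_\infty\in H^s$.

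Consider a step $t$ of the path, and let $h$ be the landscape used at that step. If the step is delicate, all bumps added later vanish at $x_t$ and $x_t+Z_t$. Otherwise $t\in I_b$ for some $b\ge b_0$, and $0\le h_\infty-h\le\delta_b$. Replacing $h$ by $h_\infty$ then changes the increment by at most $\delta_b$, which is less than its distance from $U_t/\beta_t$. In both cases the decision is unchanged. Hence $(x_t)$ is the trajectory of (2.1) for $h_\infty$.

*Step 4. The global minimum.* A trial point can lie in $\{|y|<L/2\}$ only if the current point lies in $V_0$. So this cube contains only finitely many trial points. Choose a smaller cube $B$ inside it that contains no trial point and does not contain $x$. Let $\chi\ge0$ be smooth and supported in $B$, with maximum $1$. Put

$$f=h_\infty-(1+d)\chi.$$

As $h_\infty=1+d$ on $B$, this is a problem function in $H^s$. It agrees with $h_\infty\ge1$ at $x$ and at all trial points of the path. Hence $X_t^{f,x}=x_t$ for all $t$, and the asserted inequalities hold.

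Finally, $f\le1+d$, and every point with $f<1$ lies within distance less than $L$ of $A^\star$. Thus $D(f)\le d$. Every route from the lane to $A^\star$ meets $\{L\le|y|\le2L\}$, where $f=1+d$. Thus $D(f)=d$. ∎

## 6. Hölder classes

We use the theorem of Kolmogorov and Tikhomirov ([8], see also [11, Theorem 2.7.1]). It states that, for $0<\delta<1$, a bounded subset of $H^s$ can be covered by at most $\exp(C\delta^{-n/s})$ balls of radius $\delta$ in the supremum norm, with $C$ independent of $\delta$. After a change of $C$, the centres may be taken in the subset.

Let $\beta_t=c^{-1}\log(t+2)$. For $s,d>0$, let $c^\star=c^\star(n,s,d,L)$ be the infimum of those $c>0$ for which almost every seed solves all problem functions in $H^s$ of depth at most $d$.

**Corollary.**

1. *If $f$ is a fixed Hölder continuous problem function and $c>D(f)$, then almost every seed solves $f$.*
2. *Almost every seed solves, for all $s>0$ at once, every problem function $f\in H^s$ with $(1+n/s)D(f)<c$. In particular, it solves every $C^\infty$ problem function with $D(f)<c$.*
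3. *If $n\ge2$ and $L\le1/400$, then*
$$\frac{n+s}{s+400nL}\,d\ \le\ c^\star\ \le\ \frac{n+s}{s}\,d.$$
*Hence, for $n\ge2$, $c^\star\to(1+n/s)d$ as $L\to0$, and $c^\star>d$ for every finite $s$ as soon as $L<1/400$.*

**Proof.** Part 1 is Theorem 1 with $\mathcal K=\{f\}$ and $\rho=0$.

For part 2, take rational $s',d'>0$ with $(1+n/s')d'<c$. Apply Theorem 1, with $\rho=n/s'$, to the problem functions of depth at most $d'$ in a ball of $H^{s'}$ with centre $0$ and integer radius. There are countably many such families, and every function in the statement belongs to one of them.

Part 3 follows from part 2 and Theorem 2. ∎

**Remark 1.** The proof of Theorem 2 uses the periodicity of $A$, a second dimension, and a function with exact symmetries. It does not show that the factor $1+n/s$ is needed on a cube or for $n=1$. The exact value of $c^\star$ for a fixed $L$ also remains undetermined.

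**Remark 2.** Whether one seed serves all problems depends on the representation (1.1), and not only on its Foias operators. Let $Z_t$ be uniform on $A$, let $\varphi:A\to A$ be continuous, and accept the trial point $\varphi(X_t)+Z_t$ exactly when it lowers $f$. For every $\varphi$, the Foias operator is that of pure random search. For $\varphi=0$, every dense seed solves all problem functions.

Now embed the Cantor set $\{0,1\}^{\mathbb N}\times\{0,1,\dots,\infty\}$ in $A$, and denote its slices by $K_t$. A cube is a continuous image of $\{0,1\}^{\mathbb N}$. Hence Tietze's theorem provides a continuous $\varphi$ with $\varphi(K_t)=A$ for all $t$, and a problem function $f$ equal to $1+2^{-t}$ on $K_t$. For any seed and any $N$, choosing points backwards gives $x_t\in K_t$, $t\le N$, with $x_{t+1}=\varphi(x_t)+Z_t$. By compactness there is an infinite sequence of this kind. All its steps are accepted, so no seed solves $f$.
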